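# A Trichotomy for Delays in Pushdown Limit Games with Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted limit game on an infinite arena, a player may be able to satisfy a specification infinitely often without being able to bound the delays in between. We classify how fast these delays must grow when the arena is generated by a pushdown system, the specification is regular, and all weights are positive. The optimal delay is bounded, polylogarithmic, or polynomial in the number of moves played, and no intermediate rate occurs. In each case, a single strategy achieves an upper bound of that type. Deciding which case holds is EXPTIME-complete.

## 1 Introduction

A reactive controller typically has to return to a desirable situation again and again, and it is judged by how long this takes. Murano, Rubin, and Zimmermann [12] model this by weighted limit games. Player 0 has to produce infinitely many play prefixes accepted by a finite automaton. The value of a strategy is the supremum of the delays it permits, where a delay is the weight accumulated while waiting for the next accepted prefix. On finite arenas, they compute optimal strategies and show that Player 0 can achieve a finite value whenever she wins.

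They also show that this fails on infinite arenas, already for one counter and unit weights. There, a third kind of vertex appears, from which Player 0 wins although all her strategies have infinite value. They propose infinite arenas as a direction for further work.

At such vertices the value no longer distinguishes good controllers from bad ones. Yet a controller whose delay after $n$ moves is $\log n$ is very different from one whose delay is $n$. We therefore ask which growth rates a game can impose, and whether they can be recognized. We study this for pushdown arenas, the standard model of recursive programs. Our contributions, all for regular specifications and positive weights, are the following.

1. From every winning vertex, the optimal delay during the first $n$ moves is bounded, or lies between $\Omega(\log n)$ and $(\log n)^{O(1)}$, or lies between $n^{\Omega(1)}$ and $O(n)$. Thus, no game has optimal delay $\log\log n$ or $2^{\sqrt{\log n}}$.
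2. The lower bounds hold even if Player 0 knows $n$ in advance, while each upper bound is achieved by one strategy for all $n$. So, if subpolynomial delays are achievable for each horizon separately, then one controller has polylogarithmic delays forever.
3. Deciding which case holds is EXPTIME-complete, as is deciding the winner of a pushdown game.
4. The rate $n^\alpha$ occurs for every rational $\alpha\in(0,1]$, and $(\log n)^k$ occurs for every integer $k\ge1$.
5. On one-counter arenas, the optimal delay is bounded or $\Omega(\sqrt n)$, and this is tight.

The proof attaches a rank to the call tree of a play. A large rank certifies that exponentially many moves have been played. We then construct finite parity games in which Player 0 may exceed a bound on the delay if she first produces rank $K$. If she loses for some $K$, then her opponent forces long delays in polynomially many moves. If she wins for every $K$, then she can keep raising $K$ during a single play, with delays polynomial in $K$.

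We do not compute the exact exponents, and we do not classify games with edges of weight zero.

## 2 Definitions

**Pushdown Arenas.** A pushdown system has a finite set of control states, each owned by Player 0 or Player 1, a finite stack alphabet $\Gamma$, and rules $(q,\gamma)\to(p,u)$ with $u\in\Gamma^{\le2}$. A bottom symbol $\bot\in\Gamma$ is never removed and never written elsewhere. Every *head* $(q,\gamma)$ has a color and at least one rule. Every rule has a weight in $\mathbb N$.

The vertices of the induced arena are the configurations. A rule as above yields the edges from $(q,\gamma x)$ to $(p,ux)$. Owners, colors $c$, and weights $w$ are inherited from states, heads, and rules. If $|\Gamma|=2$, we speak of a one-counter arena. Plays and strategies are defined as usual, with no restriction on memory.

**Limit Games and Delays.** A regular weighted limit game $\mathcal G$ consists of an arena and a DFA $\mathfrak A$ over its colors. Position $j$ of a play $\rho=v_0v_1\cdots$ is *accepting* if $\mathfrak A$ accepts $c(v_0\cdots v_j)$. Player 0 wins $\rho$ if infinitely many positions are accepting. With $\min\emptyset=\infty$, let
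$$\mathrm{del}(\rho,j)=\min\{w(v_j\cdots v_{j'})\mid j'>j\text{ is accepting}\}.$$
For a strategy $\sigma$ of Player 0 and a vertex $v$, define
$$\mathrm{val}_n(\sigma,v)=\sup_\rho\ \max_{j\le n}\ \mathrm{del}(\rho,j)\qquad\text{and}\qquad g_v(n)=\min_\sigma\ \mathrm{val}_n(\sigma,v),$$
where $\rho$ ranges over the plays from $v$ consistent with $\sigma$. The value studied in [12] is $\mathrm{val}(\sigma,v)=\sup_n\mathrm{val}_n(\sigma,v)$. If all $\mathrm{val}_n(\sigma,v)$ are finite, then $\sigma$ is winning from $v$. Constants in asymptotic notation may depend on $\mathcal G$ and $v$.

**Parity Games.** In a finite parity game, Player 0 wins an infinite play if the largest priority seen infinitely often is even. Such games are determined, and each player has one positional strategy that wins from that player's whole winning region [9]. For a fixed number of priorities, they are solvable in polynomial time. If a play consistent with a positional winning strategy of Player $i$ contains a cycle, then the largest priority on the cycle has parity $i$, since the opponent could repeat it.

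A nondeterministic Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states [13]. Hence, if such an automaton recognizes the plays won by Player 0 in a finite arena, then the winner has a finite-state winning strategy of size $2^{O(s\log s)}$.

## 3 Delays in Pushdown Limit Games

We begin with the game that motivates our question.

**Example 1** ([12, Section 4]). In the one-counter game $\mathcal E$, all weights are 1 and only Player 1 moves. He increments the counter for as long as he likes, through accepting positions. Then the counter is emptied through non-accepting positions, and he starts again. Player 0 wins every play, but $g_v(n)=\Theta(n)$ for the initial vertex $v$.

Our main result describes all possible behaviors.

**Theorem 1.** *Let $\mathcal G$ be a regular weighted limit game on a pushdown arena with positive weights, and let Player 0 win $\mathcal G$ from $v$.*

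1. *Exactly one of the following holds.*
   - **(B)** *Some strategy $\sigma$ has $\mathrm{val}(\sigma,v)<\infty$.*
   - **(L)** *$g_v(n)=\Omega(\log n)$, and some strategy $\sigma$ has $\mathrm{val}_n(\sigma,v)=(\log n)^{O(1)}$.*
   - **(P)** *$g_v(n)=\Omega(n^\delta)$ for some $\delta>0$, and some strategy $\sigma$ has $\mathrm{val}_n(\sigma,v)=O(n)$.*
2. *For each of the three cases, deciding whether it holds for given such $\mathcal G$ and $v$ is EXPTIME-complete.*

The assumption on the weights cannot simply be dropped.

**Example 2.** Put in front of $\mathcal E$ a non-accepting vertex $v$ of Player 0 with a self-loop of weight zero. Every strategy has infinite value. But $g_v$ is bounded, as she can spend the first $n$ moves in the loop.

For the proof, we normalize the game.

- We store the state of $\mathfrak A$ in the control state. Then acceptance of a position depends only on its head.
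- We set all weights to 1.
- We replace each rule with $|u|=1$ by two rules, with a new non-accepting head in between. Then every rule is a *pop* ($|u|=0$) or a *push* ($|u|=2$).
- We start in a configuration $(q_0,\bot)$, from which $v$ is built deterministically.

These steps take polynomial time. They change delays and positions by at most constant factors and summands, so they preserve (B), (L), and (P). Let $Q$ be the resulting set of control states.

### 3.1 Call Trees and Their Ranks

Fix a play. Every move consumes the topmost stack symbol, and a push creates two new ones. The nodes of the *call tree* are the positions of the play. If the move at position $i$ is a push, then the left and right child of $i$ are the positions at which the upper and the lower new symbol are consumed. The right child need not exist.

The play traverses this tree in preorder, so every subtree is an interval of positions. A subtree is *complete* once all symbols created in it have been consumed. The whole tree is never complete. The symbols below the top of the stack at position $j$ correspond to the left turns on the path from the root to $j$.

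A node $j$ with parent $i$ is *fresh* if $[i,j)$ contains an accepting position. The root is fresh as well. Cutting all edges that lead to fresh nodes splits the tree into *regions*.

**Remark 1.** The region of a fresh node $r$ consists of those $j$ in its subtree for which $[r,j)$ contains no accepting position. So it is an interval. If it is finite, it ends with an accepting position or with the completion of the subtree of $r$.

For $x,y\in\mathbb N$, let $x\oplus y=x+1$ if $x=y$ is even, and $x\oplus y=\max\{x,y\}$ otherwise. The *inner rank* of a complete subtree is $0$ if it is a leaf, and $x\oplus y$ if its two immediate subtrees have ranks $x$ and $y$. Its *rank* is its inner rank, rounded up to an even number if its root is fresh. This is a variant of the Strahler number (see [10]) in which branching is counted only once per region.

**Lemma 1.** *A complete subtree of rank $r$ has at least $2^{r/2}$ nodes. If its branches and regions have at most $D$ nodes each, then it has at most $(3D)^r$ nodes.*

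*Proof.* By induction, there are at least $2^{\lceil r/2\rceil}$ leaves. Indeed, rounding does not change $\lceil r/2\rceil$, and $\oplus$ increases it only if both arguments are equal, and then by one.

For the upper bound, we use induction on $r$. Only leaves have rank $0$. For $r>0$, the nodes of rank $r$ form a connected set containing the root of the subtree. If $r$ is even, this set is a path, since $r\oplus r>r$. If $r$ is odd, it contains no fresh node and so lies in one region. In both cases it has at most $D$ nodes. Thus, the size is at most $D+2D(3D)^{r-1}\le(3D)^r$. ∎

A *demand* is an element of $\mathbb N\cup\{\infty\}$, to be read as a lower bound on a rank. We regard $\infty$ as neither even nor odd. The *splits* of a demand $z$ are $(z,0)$, $(0,z)$, and, if $z$ is odd, $(z-1,z-1)$. Let $z^-=z-1$ if $z$ is positive and even, and $z^-=z$ otherwise.

**Remark 2.** We have $x\oplus y\ge z$ if and only if $z$ has a split $(\ell,r)$ with $x\ge\ell$ and $y\ge r$. Rounding $x$ up to an even number yields at least $z$ if and only if $x\ge z^-$.

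Our strategies will *mark* some fresh nodes, to measure how far the stack is unwound without an accepting position. The *status* of a complete subtree is $\star$ if it contains no accepting position. Otherwise, it is the number of marked nodes on the path from its root to its last accepting position, both ends included. The *inner status* is defined likewise, but does not count a mark on the root. A *violation* is a complete subtree with a marked root and inner status $1$.

The *(inner) outcome* of a complete subtree consists of the control state reached after it and its (inner) status. Let $O=Q\times\{\star,0,1\}$. Define $e\cdot e'=e$ if $e'=\star$, and $e\cdot e'=e'$ otherwise. For a node, let $e_0=0$ if it is accepting, and $e_0=\star$ if not. The inner status of a leaf is $e_0$. That of any other complete subtree is $e_0\cdot e\cdot e'$, where $e$ and $e'$ are the statuses of its left and right subtree.

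### 3.2 The Claim Games

For every odd $K$ and for $K=\infty$, we define a finite parity game $\mathcal H_K$ that follows one branch of a call tree. It refines the reduction of Walukiewicz [14].

A *claim* is a map $d\colon O\to\{0,\dots,K\}$, or $d\colon O\to\{0,\infty\}$ if $K=\infty$. It asserts that if the current subtree is completed with outcome $o$, then its rank is at least $d(o)$. A *vertex* $(q,\gamma,d,f)$ consists of a head, a claim, and a flag $f$ saying whether the vertex is fresh. Let $M_K$ be the number of vertices. For finite $K$, we have $M_K=O(K^{3|Q|})$.

A *step* from $(q,\gamma,d,f)$ consists of the following moves. Let $e_0$ be defined from the head as above.

1. If the vertex is fresh, then each entry $z$ of $d$ is replaced by $z^-$, and afterwards Player 0 may *mark*. Marking moves the entry at $(p,1)$ to $(p,0)$ and writes $K$ at $(p,1)$, for every $p\in Q$. Call the resulting claim $\hat d$. If the vertex is not fresh, let $\hat d=d$.
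2. The owner of $q$ picks a rule for $(q,\gamma)$.
3. If it is a pop to state $p$, the game ends. Player 0 wins if and only if $\hat d(p,e_0)=0$.
4. If it is a push to $(p,\gamma_1\gamma_2)$, Player 0 makes a *proposal*. For each $o=(p',e)\in O$, she either *waives* $o$ or gives a *plan* for $o$. A plan assigns to each $o'=(p'',e')\in O$ a split $(\ell_o(o'),r_o(o'))$ of $\hat d(p'',e_0\cdot e\cdot e')$. Player 1 answers in one of two ways.
   - He *descends* to a vertex with head $(p,\gamma_1)$ and claim $d'$. Here $d'(o)=K$ if $o$ is waived. Otherwise $d'(o)=\ell_o(o')$, for an $o'$ that he chooses separately for each $o$. The new vertex is fresh if and only if $e_0\ne\star$.
   - He *skips* with some $o=(p',e)$ that is not waived, to a vertex with head $(p',\gamma_2)$ and claim $r_o$. The new vertex is fresh if and only if $e_0\cdot e\neq\star$.

A step has priority 4 if Player 0 marks. Otherwise, it has priority 3 if Player 1 descends. All remaining steps have priority 2 if they start in a fresh vertex, and priority 1 if not. So Player 0 has to visit fresh vertices infinitely often, and she has to mark infinitely often if there are infinitely many descents.

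The initial vertex is fresh, with head $(q_0,\bot)$ and the constant claim $0$. We also use the variant $\mathcal H_{\mathrm B}$ of $\mathcal H_\infty$ in which marking is forbidden and Player 0 wins an infinite play if it visits fresh vertices infinitely often.

Move 1 translates a claim about outcome and rank into one about inner outcome and inner rank. By Remark 2 and $K^-=K$, we obtain the following.

**Remark 3.** Consider a complete subtree with inner outcome $\hat o\in O$ that is not a violation. Let $\hat d$ arise from $d$ by Move 1, according to whether its root is fresh and marked. Then its outcome $o$ is in $O$. Its rank is at least $d(o)$ if and only if its inner rank is at least $\hat d(\hat o)$. Also, $d(o)=K$ if and only if $\hat d(\hat o)=K$.

If $z\le z'$, then $z^-\le z'^-$, and every split of $z'$ is componentwise at least some split of $z$. So Player 0 can copy a strategy from a game with larger demands.

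**Remark 4.** Let $K\le K'$, and let $d\le d'$ be claims of $\mathcal H_K$ and $\mathcal H_{K'}$. If Player 0 wins $\mathcal H_{K'}$ from $(q,\gamma,d',f)$, then she wins $\mathcal H_K$ from $(q,\gamma,d,f)$.

Conversely, sufficiently large demands can be raised at will. For $Z\subseteq O$, let $K\cdot Z$ be the claim that is $K$ on $Z$ and $0$ elsewhere.

**Lemma 2.** *One can compute an odd number $K_0$, at most exponential in the size of the pushdown system, with the following property. If Player 0 wins $\mathcal H_{K_0}$ from $(q,\gamma,K_0\cdot Z,f)$, then she wins $\mathcal H_K$ from $(q,\gamma,K\cdot Z,f)$ for every odd $K$.*

*Proof.* Define a game $\mathcal S$ like $\mathcal H_K$, but with the three symbolic demands $0$, *odd*, and *even*. Here, *even* is treated as positive, the constant $K$ is *odd*, and subtracting one swaps *odd* and *even*. In addition, after each step Player 1 may overwrite any entries of the new claim by $0$.

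Each nonzero entry of a new claim either originates from the constant $K$ in this step or is inherited from one specific nonzero entry of the previous claim. In both cases it undergoes at most two subtractions in the step. A *thread* is a sequence of nonzero entries of consecutive claims, each inherited from its predecessor. To win an infinite play of $\mathcal S$, Player 1 has to win by the priorities, and no thread may have infinitely many subtractions. We start $\mathcal S$ in $(q,\gamma,\mathit{odd}\cdot Z,f)$.

Suppose Player 1 wins $\mathcal H_K$ from $(q,\gamma,K\cdot Z,f)$ for some odd $K$. Then he wins $\mathcal S$ by copying his strategy and overwriting exactly the entries whose numerical value is $0$. In this way, the symbolic entries always describe the numerical ones correctly, and every thread has at most $K$ subtractions.

The infinite plays of $\mathcal S$ won by Player 0 are recognized by a nondeterministic Büchi automaton with $O(|Q|)$ states. It either checks the priorities or guesses a thread. Hence, Player 1 has a winning strategy $\tau$ in $\mathcal S$ with $2^{O(|Q|\log|Q|)}$ memory states. Let $M$ be the resulting bound on the number of pairs of a vertex and a memory state.

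In a play consistent with $\tau$, a thread undergoes subtractions in at most $M|O|$ steps after its first entry. Otherwise, two such steps start with the same vertex, the same memory state, and the thread at the same element of $O$. Player 0 could then repeat the moves in between forever and win.

Let $K_0=2M|O|+3$. Player 1 uses $\tau$ in $\mathcal H_{K_0}$, maintaining a play of $\mathcal S$ on the side. A symbolically nonzero entry has as its numerical value $K_0$ minus the number of subtractions it has undergone. This value is positive and has the indicated parity. So each split of such an entry can be copied to $\mathcal S$, and the splits of the other entries are copied as $(0,0)$. Both plays have the same priorities, and a final pop won by Player 1 in $\mathcal S$ is won by him in $\mathcal H_{K_0}$. Thus, he wins $\mathcal H_{K_0}$ from $(q,\gamma,K_0\cdot Z,f)$. The lemma follows by determinacy. ∎

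### 3.3 Computing Strategies for Player 0

**Lemma 3.** *Consider the claim games from their initial vertices, and let $v=(q_0,\bot)$.*

1. *If Player 0 wins $\mathcal H_{K_0}$, she has a strategy $\sigma$ with $\mathrm{val}_n(\sigma,v)=O((\log n)^{3|Q|+1})$.*
2. *If she wins $\mathcal H_\infty$, she has a strategy $\sigma$ with $\mathrm{val}(\sigma,v)<\infty$.*
3. *If she wins $\mathcal H_{\mathrm B}$, she has a strategy $\sigma$ with $\mathrm{val}_n(\sigma,v)=O(n)$.*

*Proof.* We prove the first item and indicate the changes for the others at the end. For each odd $K$, fix a positional strategy $\sigma_K$ that wins from her whole winning region in $\mathcal H_K$.

**The strategy.** Player 0 labels each node of the call tree with a *level* $K$ and a vertex from which she wins $\mathcal H_K$. The root gets level $K_0+2$ and the initial vertex, which is winning by Lemma 2. At a node of level $K$, she uses $\sigma_K$ to decide whether to mark it, to pick the rule if it is her turn, and to make a proposal if the rule is a push.

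The left child gets level $K$ and the vertex obtained by descending with $d'(o)=\max_{o'}\ell_o(o')$ for every $o$ that is not waived.

Suppose the left subtree is completed with outcome $o$. We show below that $o\in O$ and $d'(o)<K$, so $o$ is not waived. If $d'(o)<K-1$, the right child gets level $K$ and the vertex obtained by skipping with $o$. If $d'(o)=K-1$, she *upgrades*. The right child then gets level $K+2$ and the same vertex, except that its claim $r_o$ is replaced by
$$(K+2)\cdot Z,\qquad\text{where } Z=\{o'\mid r_o(o')\ge K-1\}.$$
Since $K_0\cdot Z\le r_o$, this vertex is winning in $\mathcal H_{K+2}$ by Remark 4 and Lemma 2.

**The invariant.** We claim that if the subtree of a node with level $K$ and claim $d$ is completed, then it is not a violation, its outcome $o$ is in $O$, we have $d(o)<K$, and its rank is at least $d(o)$.

We argue by induction on the size of the subtree. Its inner outcome $\hat o$ is in $O$ by the induction hypothesis. Let $z=\hat d(\hat o)$. It suffices to show that $z<K$ and that the inner rank is at least $z$. The first inequality excludes a violation, because marking sets $\hat d(p,1)=K$. The rest then follows from Remark 3.

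For a leaf, $z=0$ because $\sigma_K$ is winning. Otherwise, let the left and right subtree have ranks $x$ and $y$ and outcomes $o_1$ and $o_2$. Let $(\ell,r)$ be the split of $z$ that the plan for $o_1$ assigns to $o_2$. By induction, $\ell\le d'(o_1)<K$ and $x\ge d'(o_1)$.

- If there is no upgrade, then $\ell<K-1$, and by induction $r<K$ and $y\ge r$. So $(\ell,r)$ is not a split of $K$, which gives $z<K$. Remark 2 gives $x\oplus y\ge z$.
- If there is an upgrade, then $o_2\notin Z$ by induction, so $r<K-1$. Again $(\ell,r)$ is not a split of $K$. Thus, $x\oplus y\ge x\ge K-1\ge z$.

This proves the invariant, and with it that the strategy is well defined.

**Levels grow slowly.** An upgrade to level $K$ is preceded by a complete subtree of rank at least $K-3$. By Lemma 1, all nodes up to position $n$ have level $O(\log n)$.

**Regions have bounded size.** If a right child is not fresh, then the subtree of its left sibling contains no fresh node and so has rank at most $1$. Hence, upgrades only happen at fresh nodes. A path of non-fresh nodes is therefore a path in a single game $\mathcal H_K$, consistent with $\sigma_K$.

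Take the entries of the first claim on this path together with $0$ and $K$, and add $z-1$ for each odd $z$ among them. This yields at most $6|Q|+4$ numbers, and the set is closed under taking components of splits. So all claims on the path take their values in it. No vertex repeats on the path, since the resulting cycle would only have priorities 1 and 3. Thus, the path has at most $|Q||\Gamma|(6|Q|+4)^{3|Q|}$ nodes. Consequently, all regions have at most $R$ nodes, for a constant $R$ that is *independent of the level*.

**Marks are frequent.** Consider a path of unmarked nodes of level at most $K$. Levels do not decrease along it. Two nodes of the same level at which it turns left carry different vertices, since otherwise there is a cycle whose largest priority is 3. So the path has at most $K\cdot M_K$ left turns.

**The delays.** The region of the root ends with an accepting position, by Remark 1. Now let $a$ be an accepting position of level $K$. Let $u$ be the second-closest marked node on the path from the root to $a$, counting $a$ itself. If there are fewer than two, let $u$ be the root. The subtree of $u$ cannot be completed while $a$ is its last accepting position, because there are no violations and the whole tree is never complete.

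Every position after $a$ that consumes a symbol created at or before $a$ is fresh. By Remark 1, the play after $a$ therefore consists of one region for each symbol it takes from the stack at position $a+1$, until one of these regions ends with an accepting position. All these symbols were created in the subtree of $u$. Their number is at most two plus the number of left turns between $u$ and $a$, which is $O(K\cdot M_K)$.

So the next accepting position comes after $O(R\cdot K\cdot M_K)=O(K^{3|Q|+1})$ moves. For $a\le n$ we have $K=O(\log n)$, which proves the first item.

For the second item, all nodes get level $\infty$ and there are no upgrades. The invariant is proved as before, since every split of $\infty$ has a component $\infty$. An unmarked path has at most $M_\infty$ left turns, so the delays are bounded.

For the third item, we do the same without marks. Regions are still bounded, because a cycle without fresh vertices is losing for Player 0 in $\mathcal H_{\mathrm B}$. The stack at position $a+1$ has at most $a+2$ symbols, so the next accepting position comes after at most $R(a+2)$ moves. ∎

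### 3.4 Computing Strategies for Player 1

**Lemma 4.** *Consider the claim games from their initial vertices, and let $v=(q_0,\bot)$.*

1. *Let Player 1 win $\mathcal H_K$. For every $N\ge1$, he can force $N$ consecutive non-accepting positions from $v$ within $2^{O(N)}$ moves, with stack height $O(N)$ until then. If $K$ is finite, then $O(N^{2K+2})$ moves suffice.*
2. *If Player 1 wins $\mathcal H_{\mathrm B}$, then he wins $\mathcal G$ from $v$.*

*Proof.* For the first item, fix $N$ and a positional winning strategy $\tau$ in $\mathcal H_K$, and let $M=M_K$.

**The strategy.** Player 1 labels the call tree with vertices of $\mathcal H_K$ such that each branch is a path from the initial vertex consistent with $\tau$. He decides on the marks himself. A fresh node is marked if there are at least $N$ left turns between it and its closest marked ancestor, or the root if there is none. When it is his turn, he picks the rule prescribed by $\tau$.

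Suppose the rule at the current node is a push. For $o\in O$, let $\Omega_o$ be the set of plans for $o$ that occur in some proposal that $\tau$ answers by skipping with $o$. Call $\max_{o'}\ell_o(o')$ the *price* of a plan for $o$. Form the proposal that contains, for each $o$, a plan outside $\Omega_o$ of least price, and waives $o$ if no such plan exists. By definition of $\Omega_o$, the strategy $\tau$ answers it by descending. The resulting vertex, with claim $d'$, labels the left child.

Suppose the left subtree is completed with outcome $o$ and rank $x$. We show below that $x<d'(o)$, unless a violation has occurred. Consider the plan for $o$ that picks, for each $o'$, a split $(\ell,r)$ with $\ell\le x$ and least possible $r$. Its price is at most $x$.

This plan is in $\Omega_o$. If $o$ was waived, this is because all plans are. Otherwise, it is because its price is less than $d'(o)$, and hence less than the least price outside $\Omega_o$. So skipping with $o$ under this plan is consistent with $\tau$. The resulting vertex labels the right child. After a violation, Player 1 plays arbitrarily.

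**The invariant.** We claim that if the subtree of a node with claim $d$ is completed and contains no violation, then its outcome $o$ is in $O$ and its rank is less than $d(o)$.

By Remark 3, it suffices to show inductively that the inner rank is less than $z=\hat d(\hat o)$, where $\hat o$ is the inner outcome. For a leaf, $z>0$ because $\tau$ is winning. Otherwise, let $x$ and $y$ be the ranks of the two immediate subtrees. By induction, $y$ is less than the least $r$ such that $z$ has a split $(\ell,r)$ with $\ell\le x$. So $x\oplus y<z$ by Remark 2.

**Violations are long delays.** In a violation, the path from the root of the subtree to its last accepting position contains a second marked node. The path has at least $N$ left turns between the two marks. The right children at these turns lie in the subtree and come after its last accepting position. So a violation ends with at least $N$ non-accepting positions.

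**The running time.** Consider a play prefix with $t$ positions that is consistent with the strategy and has no $N$ consecutive non-accepting positions. It contains no violation, so all its nodes are labeled. By Remark 1, its regions have at most $N$ nodes.

A branch has at most $M$ marked nodes, since otherwise it contains a cycle with priority 4. Once $N$ left turns have followed a mark or the root, a fresh node is met within $N$ further edges, and that node is marked. So each branch has at most $h=2N(M+1)$ left turns, and the stack height is at most $h+1=O(N)$.

Call a maximal path without left turns a *spine*. A spine has at most $M$ fresh nodes, since otherwise it contains a cycle whose largest priority is 2 or 4. So a spine has at most $(M+1)N$ nodes, and a branch has at most $D=(h+1)(M+1)N=O(N^2)$ nodes.

Let $K$ be finite. By the invariant, all complete subtrees have rank less than $K$. The prefix consists of the path to its last position and at most $D$ complete subtrees. Lemma 1 yields
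$$t\le D+D(3D)^K=O(N^{2K+2}).$$

For arbitrary $K$, call a node *busy* if it is accepting or its left subtree contains an accepting position. The right child of a busy node is fresh, so a spine has at most $M+1$ busy nodes. Every spine that contains a busy node starts at the root or at the left child of a busy node. As spines are nested at most $h+1$ deep, there are at most $(M+2)^{h+1}$ busy nodes. All accepting positions are busy, so
$$t\le N\big((M+2)^{h+1}+1\big)=2^{O(N)}.$$

For the second item, Player 1 uses the same construction without marks, so no violation occurs. By König's lemma, the call tree of a resulting play has an infinite branch. This branch is consistent with his winning strategy in $\mathcal H_{\mathrm B}$, so it has only finitely many fresh nodes. The region of the last one is infinite. By Remark 1, only finitely many positions are accepting. ∎

### 3.5 Completing the Classification

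*Proof of Theorem 1.* The three cases exclude each other. If $N$ consecutive non-accepting positions can be forced within $n$ moves, then $g_v(n)\ge N$. We distinguish three possibilities.

- Player 0 wins $\mathcal H_\infty$. Then (B) holds by Lemma 3.2.
- She loses $\mathcal H_\infty$ but wins $\mathcal H_{K_0}$. Then (L) holds by Lemma 4.1 and Lemma 3.1.
- She loses both. Then $g_v(n)=\Omega(n^{1/(2K_0+2)})$ by Lemma 4.1. Since she wins $\mathcal G$, she wins $\mathcal H_{\mathrm B}$ by Lemma 4.2. So (P) holds by Lemma 3.3.

The games $\mathcal H_\infty$ and $\mathcal H_{K_0}$ have exponentially many vertices and steps, and four priorities. So they can be solved in exponential time.

For hardness, recall that it is EXPTIME-hard to decide whether Player 1 can force a visit to a given control state in a pushdown arena [14]. Give such an arena unit weights and make all its positions accepting. When the state is visited, start a fixed game $\mathcal X$ on top of a new bottom symbol. We take for $\mathcal X$ either $\mathcal E$, which satisfies (P), or the game of Theorem 2.2 below for $k=1$, which satisfies (L).

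If Player 0 can avoid the state, then (B) holds. Otherwise, Player 1 reaches it within a bounded number of moves, by König's lemma, and the new game falls into the same case as $\mathcal X$. As EXPTIME is closed under complement, all three cases are EXPTIME-hard. ∎

Neither (L) nor (P) can be narrowed to a single rate.

**Theorem 2.** *Among the regular limit games on pushdown arenas with unit weights and winning initial vertex $v$, there are*

1. *one with $g_v(n)=\Theta(n^\alpha)$, for every rational $\alpha\in(0,1]$, and*
2. *one with $g_v(n)=\Theta((\log n)^k)$, for every integer $k\ge1$.*

*Proof.* **Item 1.** For $\alpha=1$, take $\mathcal E$. Otherwise, write $1/\alpha=j+1/\beta$ with an integer $j\ge1$ and a rational $\beta\ge1$.

First, we define subgames $I_j$ that let Player 0 pass time. In $I_1$, she takes a non-accepting self-loop as often as she likes. In $I_{j+1}$, she pushes any number of symbols through non-accepting positions, and then pops them one by one, playing $I_j$ after each pop. All other positions are accepting. By induction, the longest she can make $I_j$ last with delays at most $N$ is $\Theta(N^j)$ moves.

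Next, consider complete nondeterministic finite automata with transition weights $0$ and $1$ and no acceptance condition. Let $f(x)$ be the largest weight of a run on the word $x$, and let $\lambda_f(m)=\max\{|x|\mid f(x)\le m\}$. We construct such an $f$ with $\lambda_f(0)=0$ and $\lambda_f(m)=\Theta(m^\beta)$.

For $\beta=1$, take $f(x)=|x|$. Given $f$ with exponent $\beta$ and a new letter $\#$, define for $x=x_0\#\cdots\#x_s$
$$f_1(x)=\max\Big\{s,\ \max_i f(x_i)\Big\},\qquad f_2(x)=\max\Big\{s+\sum_i f(x_i),\ \max_i|x_i|\Big\}.$$
Both are computed by automata of the same kind, and $f_1$ has exponent $\beta+1$.

The exponent of $f_2$ is $2-1/\beta$. For the upper bound, $f_2(x)\le m$ implies $|x_i|\le\min\{m,O(f(x_i)^\beta)\}=O(m^{1-1/\beta}f(x_i))$, and we sum over $i$. For the lower bound, take $\Theta(m^{1-1/\beta})$ blocks of length $\Theta(m)$, each with $f(x_i)=O(m^{1/\beta})$.

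On $\xi=\beta-1$, the two constructions act as $\xi\mapsto\xi+1$ and $\xi\mapsto\xi/(\xi+1)$. Starting from $0$, these maps generate all nonnegative rationals [4].

In the game, Player 1 pushes a word $x$ through accepting positions. If he stops, Player 0 has two options. She can empty the stack through non-accepting positions and enter an accepting sink. Or she can pop $x$ through accepting positions while choosing a run on it, play $I_j$ for each transition of weight 1, and then enter $\mathcal E$. The first option shows that she wins.

Given $N$, Player 1 can push a word with $N<|x|=O(N)$ and $f(x)=O(N^{1/\beta})$. Under either option, a delay above $N$ then begins within $O(N^{j+1/\beta})$ moves. Conversely, Player 0 takes the first option if $|x|\le N/2$. Otherwise $f(x)=\Omega(N^{1/\beta})$, and the second option lets her keep delays at most $N$ for $\Omega(N^{j+1/\beta})$ moves. Hence, $g_v(n)=\Theta(n^\alpha)$.

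**Item 2.** Each stack symbol has a *grade* in $\{1,\dots,k\}$ and is either *unused* or *used*. A symbol is *visible* if no symbol above it has a larger grade.

In each turn, Player 0 may *backtrack*. This removes everything above the topmost visible unused symbol and makes that symbol used. If there is no such symbol, the stack is emptied and $\mathcal E$ begins. A backtrack is implemented by popping while remembering the largest grade seen.

If she does not backtrack, Player 1 either pushes an unused symbol of any grade or starts a *test*. A test empties the stack through non-accepting positions and ends in an accepting sink. All other positions outside $\mathcal E$ are accepting, so Player 0 wins every play.

Fix $m\ge2$, and let Player 0 backtrack exactly when some grade has $m$ visible symbols. Then every stack factor with grades at most $i$ has at most $m$ symbols of grade $i$. So the height stays below $(m+1)^k$, and the delays before $\mathcal E$ are $O(m^k)$.

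The *index* of a symbol is the number of visible symbols of its grade just after it is pushed. Its removal is *clean* if the same backtrack has not already removed a symbol of larger grade. We show by induction on its lifetime that a cleanly removed symbol $X$ of index $i$ has lived for at least $2^{m-i}$ turns.

This is clear for $i=m$. Let $i<m$. Then Player 0 never backtracks while $X$ is on top. Since its removal is clean, $X$ has been used. So its life has two phases, each starting with $X$ on top and ending with a backtrack that reaches $X$ without removing a larger grade. Among the symbols above $X$ that such a backtrack removes, take the lowest one of maximal grade. It is removed cleanly and has index $i+1$ or $1$. So each phase lasts at least $2^{m-i-1}$ turns, as required.

A backtrack that empties the stack cleanly removes a symbol of index $1$. Thus, $\mathcal E$ begins after at least $2^{m-1}$ turns, which gives $g_v(n)=O((\log n)^k)$.

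Conversely, let Player 1 give the symbol at height $h$ the largest grade $i\le k$ such that $m^{i-1}$ divides $h$, and let him test at height $m^k$. At most $km$ symbols are visible at any time. Call the height together with the used/unused bits of the visible symbols a *situation*. There are $2^{O(m)}$ situations. A backtrack never makes an invisible symbol visible, so the situation and Player 0's choice determine the next situation.

Each turn increases the word of all used/unused bits, read from the bottom, in the lexicographic order with unused before used. As the height is bounded, there cannot be infinitely many turns. So no situation repeats, since Player 0 could otherwise repeat it forever. Within $2^{O(m)}$ moves, Player 1 therefore starts the test or enters $\mathcal E$, and in both cases he forces a delay of at least $m^k$. This gives $g_v(n)=\Omega((\log n)^k)$. ∎

## 4 Limit Games in One-counter Arenas

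The polylogarithmic games above use the stack as a counter with many digits. A single unary counter cannot do this, and the gap becomes much wider.

**Theorem 3.** *In a regular weighted limit game on a one-counter arena with positive weights, every vertex $v$ either admits a strategy of finite value or satisfies $g_v(n)=\Omega(\sqrt n)$. There is such a game with a winning vertex $v$ and $g_v(n)=\Theta(\sqrt n)$.*

*Proof.* If no strategy has finite value, then Player 1 wins $\mathcal H_\infty$ by Lemma 3.2. By Lemma 4.1, he can force $N$ consecutive non-accepting positions while the stack height is $O(N)$. Only $O(N)$ configurations of that height are reachable, also after normalization.

Pair each of them with the length of the current run of non-accepting positions. Player 1 then wins a reachability game with $O(N^2)$ vertices, so he wins it within $O(N^2)$ moves. Hence, $g_v(n)=\Omega(\sqrt n)$.

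For tightness, play $I_2$ from the proof of Theorem 2 and then $\mathcal E$. This needs only one counter, and Player 0 can keep delays at most $N$ for $\Theta(N^2)$ moves. ∎

## 5 Related Work

The closest work is that of Murano, Rubin, and Zimmermann [12], who solve finite arenas and identify the class of vertices studied here, and that of Chatterjee and Fijalkow [6]. The latter give an example similar to $\mathcal E$ and prove that pushdown games with finitary and boundedness conditions are decidable. Decidability of case (B) alone is not new. It follows, even with zero weights, from results on two-way cost automata [2] and on safe recursion schemes [1]. Carayol and Hague [5] compute optimal strategies in pushdown reachability games. These works concern the existence or the size of a constant bound. To our knowledge, the growth of unbounded delays in pushdown games has not been classified before.

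Colcombet, Daviaud, and Zuleger [7] show that the longest word on which a max-plus automaton has value at most $m$ has length $\Theta(m^\beta)$ for a rational $\beta$, if this length is always finite. The automata in the proof of Theorem 2.1 are instances of that phenomenon.

Several tools are borrowed. Claims about returns, and the way strategies are transferred between the finite game and the pushdown game, go back to Walukiewicz [14]. Our marks are a stack version of the alternating-color technique of Kupferman, Piterman, and Vardi [11]. Strahler numbers are a classical means of separating polynomial from exponential tree size [10]. Lemma 2 uses the known method of deriving a bound from finite-memory determinacy of an $\omega$-regular game, as in Colcombet and Löding [8] and Bojańczyk [3].

Two ingredients are specific to our problem. Counting branching once per region makes the size of regions independent of $K$, which is what turns ranks into polynomial delays. The upgrade step then combines the strategies for all $K$ into one.

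## 6 Conclusion

For pushdown arenas with positive weights, the vertices that are winning but have infinite value fall into two classes. In one, a single controller keeps delays polylogarithmic. In the other, the environment forces polynomial delays against every controller. The class of a vertex can be determined in exponential time.

Two questions remain open. The first is whether the exact exponents in (L) and (P) always exist and can be computed. The second concerns zero weights. Our marks work because unwinding a long part of the stack is expensive in every control state. With zero weights, its cost depends on the states in which it is unwound, and we do not know whether a gap between polylogarithmic and polynomial delays persists.
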